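\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title[Resolution limits for large deviations in spin glasses]{Resolution limits for large deviations in convex spin glasses with discrete spins and continuous Mattis patterns}
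\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen and Issa proved a Parisi formula for convex vector spin glasses with a continuous Mattis potential, and a quenched large deviation principle for the Mattis magnetization $m_N$. We determine how far these results can be localized when the spins take finitely many values and the one-site observables and their differences have densities. Consider a prescribed Borel set of volume $e^{-cN}$ that shrinks to an interior point of the range of $m_N$. Its Gibbs weight is the one suggested by the rate function when $c$ is below the Gibbs entropy. Between the Gibbs entropy and the counting entropy, the weight is exponentially smaller and is given by a Parisi formula with an extra parameter. Above the counting entropy, the set is not reached. If the estimate must hold for all balls at once, the sharp threshold is the min-entropy. For the Sherrington--Kirkpatrick model at zero magnetization, the three thresholds are positive and distinct at every temperature. We also extend the Parisi formula to every bounded Borel potential that is continuous at the boundary of the range.
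\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{Preamble}

A Mattis interaction is a term $NG(m_N)$ in the energy, where $m_N$ measures the alignment of the spins with a random pattern. For convex spin glasses, Chen and Issa \cite{CI} computed the limit free energy for every continuous $G$. They also proved a large deviation principle (LDP) for $m_N$, on one event of full measure that does not depend on $G$. Their results describe the law of $m_N$ on sets of fixed size. We ask how small these sets can be made, and how rough $G$ can be. For finitely many spin values and patterns with a density, we find the exact scales at which the description fails, and the formula that replaces it.

Consider first the Sherrington--Kirkpatrick (SK) model, with
\[
H_N(\sigma)=\frac1{\sqrt N}\sum_{i,j=1}^N W_{ij}\sigma_i\sigma_j,\qquad m_N(\sigma)=\frac1N\sum_{i=1}^N\chi_i\sigma_i,\qquad\sigma\in\{-1,1\}^N.
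\]
The $W_{ij}$ are standard Gaussian, the $\chi_i$ are uniform on $[-1,1]$, and all are independent. Let $\langle\cdot\rangle_N$ be the Gibbs measure proportional to $e^{\beta H_N}$. Write
\[
\mathsf P(\beta)=\lim_{N\to\infty}\frac1N\log\sum_\sigma e^{\beta H_N(\sigma)},\qquad \mathsf e=\lim_{N\to\infty}\frac1N\max_\sigma H_N(\sigma),
\]
and define three entropies by
\[
s_\infty=\mathsf P(\beta)-\beta\mathsf e,\qquad s_1=\mathsf P(\beta)-\beta\mathsf P'(\beta),\qquad s_0=\log2 .
\]
The rate function of $m_N$ vanishes at $0$. A local form of the LDP would therefore give mass $e^{-cN+o(N)}$ to an interval of length $e^{-cN}$ near the origin.

\begin{theorem}\label{t.SK}
For every $\beta>0$ we have $0<s_\infty<s_1<s_0$. For each $c>0$, the following holds almost surely.
\begin{enumerate}
\item If $c<s_0$, then
\[
\lim_{N\to\infty}\frac1N\log\big\langle\one_{\{|m_N|<e^{-cN}\}}\big\rangle_N=\inf_{0<\zeta\le1}\frac{\mathsf P(\zeta\beta)-c}{\zeta}-\mathsf P(\beta).
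\]
This limit equals $-c$ if $c\le s_1$, and is strictly smaller otherwise. If $c>s_0$, then for large $N$ no configuration satisfies $|m_N|<e^{-cN}$.
\item If $c\le s_\infty$, then for every sequence $y_N\to0$, possibly depending on the disorder,
\[
\lim_{N\to\infty}\frac1N\log\big\langle\one_{\{|m_N-y_N|<e^{-cN}\}}\big\rangle_N=-c .
\]
If $c>s_\infty$, there is a sequence $y_N\to0$ for which the limit is $-s_\infty$.
\end{enumerate}
\end{theorem}

The general statements are in Section~\ref{ss.main}. They cover vector spins, all interior values of the magnetization, and prescribed sets of any shape.

Before \cite{CI}, particular Mattis interactions were treated in \cite{WKC,CCM,GKKZ}. Non-convex models with a continuous potential are studied at high temperature in \cite{CI2}. The free energy of non-convex models with a prescribed empirical measure of the spins is identified in \cite{BCHIM}. These works do not concern exponentially small sets. For the energy $H_N$ itself, windows of width $e^{-c'N}$, for some $c'>0$, are treated up to the static transition in \cite{DOS}.

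Without the spin glass, our question becomes the random number partitioning or subset sum problem \cite{KKLO,Lueker,Mertens}. The threshold $\log2$ for that problem is established in \cite{BCP}, and its analogue for macroscopic targets was predicted in \cite{STN}; see also \cite{BCMP}. Spin glasses on sparse random subsets of the hypercube were considered in \cite{BGK}. The optimization over $\zeta$ has the same form as in the random energy model \cite{Derrida}. To our knowledge, the thresholds and formulas obtained here for interacting systems are new.

Our method is to reveal the patterns in two stages. Their approximate values determine $m_N$ at the macroscopic scale, where we use \cite{CI} at all inverse temperatures $\zeta\beta$. The remaining randomness acts on configurations as a hash function. A collision estimate, as in the leftover hash lemma \cite{ILL,IN}, shows that a polynomial fraction of the translates of a set receive the expected weight. We then use a small block of spins to reach a prescribed translate. This step starts from the doubling argument of \cite{ER,Lueker}. To bound the heaviest ball we use the peeling argument from tabulation hashing \cite{PT}. A min-entropy criterion of the same kind is known for linear hashing over finite fields \cite{DD}.

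\subsection{Setting}

We use the model of \cite{CI} without its cascade field (that is, with $q=0$ there), and with finitely many spin values. We write $a\cdot a'$ for the entrywise scalar product, and $\mathrm S^D_+\subset\mathrm S^D$ for the positive semi-definite and the symmetric $D\times D$ matrices. The open ball of center $m$ and radius $\delta$ is $B(m,\delta)$. The Lebesgue measure of $A\subset\R^d$ is $|A|$.

Let $\Sigma$ be a finite subset of the unit ball of $\R^D$ that spans $\R^D$, with $k\ge2$ elements. Let $P_1$ be a finite measure with support $\Sigma$. We view $\sigma=(\sigma_i)_{i\le N}\in\Sigma^N$ as a $D\times N$ matrix and set $R_N=\sigma\sigma^\intercal/N$. Let $H_N$ be a centered Gaussian field on $\R^{D\times N}$ with
\[
\E[H_N(\sigma)H_N(\sigma')]=N\xi(\sigma\sigma'^\intercal/N),
\]
where $\xi:\R^{D\times D}\to\R$ is given by a power series. We assume that
\begin{equation}\label{e.convex}
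\xi\text{ is convex on }\mathrm S^D_+ .
\end{equation}
We fix $t\ge0$ and define the energy per spin
\[
U_N(\sigma)=-\frac{\sqrt{2t}}NH_N(\sigma)+t\xi(R_N)-\frac1N\sum_{i=1}^N\log P_1(\sigma_i).
\]

The patterns $(\chi_i)_{i\ge1}$ are i.i.d.\ vectors in $\R^L$, independent of $(H_N)_{N\ge1}$. Let $h:\Sigma\times\R^L\to\R^d$ be measurable with $|h|\le b$, and let
\[
m_N=\frac1N\sum_{i=1}^Nh(\sigma_i,\chi_i).
\]
We assume that, for all distinct $\tau,\tau'\in\Sigma$,
\begin{equation}\label{e.ac}
h(\tau,\chi_1)\ \text{ and }\ h(\tau,\chi_1)-h(\tau',\chi_1)\ \text{ have densities on }\R^d.
\end{equation}
The densities need not be bounded or continuous. For example, \eqref{e.ac} holds for $\Sigma=\{-1,1\}$ and $h(\tau,\chi)=\tau\chi$ whenever $\chi_1$ is a bounded vector in $\R^d$ with a density. Finiteness of $\Sigma$, \eqref{e.convex} and \eqref{e.ac} are assumed in the whole paper.

For a Borel function $G:\R^d\to[-\infty,\infty)$ and a Borel set $A\subset\R^d$, let
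\[
F_N^G=-\frac1N\log\sum_{\sigma}e^{N(G(m_N)-U_N)},\qquad F_N(A)=-\frac1N\log\sum_{\sigma:\,m_N\in A}e^{-NU_N}.
\]
The first quantity is the free energy of \cite{CI}. When $G=0$, the Gibbs probability of $\{m_N\in A\}$ is $\exp(-N(F_N(A)-F_N^0))$.

\subsection{Main results}\label{ss.main}

For $\zeta\in[0,1]$ and $x,m\in\R^d$, set
\begin{equation}\label{e.phi}
\varphi_\zeta(x)=-\lim_{N\to\infty}\frac1N\log\sum_\sigma e^{N(x\cdot m_N-\zeta U_N)},\qquad\varphi^*_\zeta(m)=\sup_x\{x\cdot m+\varphi_\zeta(x)\}.
\end{equation}
The limit exists almost surely, and Proposition~\ref{p.parisi} gives a Parisi formula for it. The functions $\varphi=\varphi_1$ and $\varphi^*=\varphi_1^*$ are those of \cite{CI}. It is shown there that $F_N^G\to\inf(\varphi^*-G)$ for continuous $G$, and that for $G=0$ the rate function of $m_N$ is $\varphi^*-\varphi(0)$.

Each $\varphi_\zeta^*$ is finite exactly on the limiting range of $m_N$, which is the compact convex set
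\[
\M=\Big\{m\in\R^d:\ x\cdot m\le\E\max_{\tau\in\Sigma}x\cdot h(\tau,\chi_1)\ \text{ for all }x\in\R^d\Big\}.
\]
By \eqref{e.ac}, this set has positive width in every direction, so its interior $\M^\circ$ is not empty. Let $u(m)$ be the limiting minimum of $U_N$ over the configurations with $m_N$ close to $m$; it is defined in \eqref{e.u}. For $m\in\M^\circ$, set
\[
s_0(m)=-\varphi_0^*(m),\quad s_1(m)=\partial_\zeta^-\varphi^*_\zeta(m)\big|_{\zeta=1}-\varphi^*(m),\quad s_\infty(m)=u(m)-\varphi^*(m),
\]
where $\partial^-_\zeta$ is the left derivative. We call these the counting entropy, the Gibbs entropy and the min-entropy at $m$. We will see that $0<s_\infty\le s_1\le s_0$. Finally, for $m\in\R^d$ and $c\in(-\infty,\infty]$, let
\begin{equation}\label{e.J}
J(m,c)=\sup_{0<\zeta\le1}\frac{\varphi_\zeta^*(m)+c}{\zeta}.
\end{equation}

Our first result applies to potentials with no regularity, which may depend on $N$. Such potentials enter only through the volumes of their level sets. Given $(G_N)$, define for $m\in\R^d$ and $g\in\R$
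\[
c^-(m,g)=\lim_{\delta\downarrow0}\,\liminf_{N\to\infty}\,-\frac1N\log\big|\{m'\in B(m,\delta):G_N(m')>g-\delta\}\big|\in[0,\infty],
\]
and define $c^+(m,g)$ in the same way with $\limsup$.

\begin{theorem}[Borel potentials]\label{t.general}
Let $G_N:\R^d\to[-\infty,\infty)$ be deterministic Borel functions that are bounded above uniformly in $N$. Almost surely,
\begin{align}
\liminf_{N\to\infty}F_N^{G_N}&\ge\inf\big\{J(m,c^-(m,g))-g:\ m\in\M,\ g\in\R\big\},\label{e.gen.low}\\
\limsup_{N\to\infty}F_N^{G_N}&\le\inf\big\{J(m,c^+(m,g))-g:\ m\in\M^\circ,\ c^+(m,g)<s_0(m)\big\}.\label{e.gen.up}
\end{align}
\end{theorem}

We have $J(m,c)=\infty$ for $c>s_0(m)$. So when $c^-=c^+$, the two bounds can differ only because of points with $m\in\partial\M$ or $c^\pm(m,g)=s_0(m)$.

\begin{corollary}\label{c.borel}
Let $G:\R^d\to\R$ be bounded, Borel, and continuous at each point of $\partial\M$. Almost surely,
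\[
\lim_{N\to\infty}F_N^G=\essinf_{m\in\M}\{\varphi^*(m)-G(m)\}.
\]
\end{corollary}

\begin{definition}
Let $m\in\M^\circ$ and $c\in[0,\infty)$. A \emph{window of type $(m,c)$} is a sequence of Borel sets $A_N\subset\R^d$ such that $\sup_{m'\in A_N}|m'-m|\to0$ and $-\frac1N\log|A_N|\to c$.
\end{definition}

The rate function suggests that $F_N(A_N)\to\varphi^*(m)+c$. The next two theorems say when this is true.

\begin{theorem}[Prescribed windows]\label{t.window}
Let $(A_N)$ be a deterministic window of type $(m,c)$. If $c<s_0(m)$, then almost surely
\[
\lim_{N\to\infty}F_N(A_N)=J(m,c).
\]
This limit equals $\varphi^*(m)+c$ if $c\le s_1(m)$, and is strictly larger otherwise. If $c>s_0(m)$, then almost surely, for large $N$, no configuration has $m_N\in A_N$.
\end{theorem}

\begin{theorem}[All balls at once]\label{t.uniform}
There is an event of full measure on which the following holds for all $m\in\M^\circ$ and $c\ge0$. Every window $(A_N)$ of type $(m,c)$ that consists of balls satisfies
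\begin{align}
\liminf_{N\to\infty}F_N(A_N)&\ge\varphi^*(m)+\min\{c,s_\infty(m)\},\label{e.unif.low}\\
\limsup_{N\to\infty}F_N(A_N)&\le J(m,c)\qquad\text{if }c<s_0(m).\label{e.unif.up}
\end{align}
For some such window, $F_N(A_N)$ converges to the right side of \eqref{e.unif.low}. In particular, for $c<s_0(m)$, all these windows satisfy $F_N(A_N)\to\varphi^*(m)+c$ if and only if $c\le s_\infty(m)$.
\end{theorem}

\subsection{Role of the assumptions}

Corollary~\ref{c.borel} is false without \eqref{e.ac}. With $\pm1$ spins and patterns, $m_N$ is always rational, so $G=\one_{\mathbb Q}$ is a counterexample.

The condition at $\partial\M$ cannot be dropped either. In the model of Theorem~\ref{t.SK} we have $\M=[-\frac12,\frac12]$. A configuration with $m_N>\frac12$ exists exactly when $\sum_{i\le N}(|\chi_i|-\frac12)>0$. Almost surely, this both holds and fails for infinitely many $N$. Hence $F_N^G$ does not converge for $G=K\one_{(1/2,\infty)}$ with $K$ large.

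The null set in Corollary~\ref{c.borel} must depend on $G$, because in each realization the magnetizations take only countably many values. We do not treat prescribed windows at the critical value $c=s_0(m)$.

\subsection{Organization of the paper}

Section~\ref{s.macro} identifies $\varphi_\zeta$, proves that it is differentiable jointly in $(\zeta,x)$, and studies the three entropies. Section~\ref{s.fine} contains the estimates on exponentially small sets. The main results are deduced in Section~\ref{s.proofs}.

We say that a property holds \emph{eventually} if almost surely it holds for all large $N$. The letters $C<\infty$ and $\gamma>0$ denote constants that do not depend on $N$ and may change from line to line.

\section{Identification of the free energy and entropies at fractional inverse temperature}\label{s.macro}

We begin with bounds on the energy. Fix a permutation $\pi$ of $\Sigma$ with no fixed point. Let $\nu_\sigma^\eps$ be the law of the configuration obtained by replacing each $\sigma_i$ with $\pi(\sigma_i)$, independently with probability $\eps$.

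\begin{lemma}\label{l.energy}
There is $C_0<\infty$ such that, for each $\eps\in(0,1)$, eventually the following bounds hold for all $\sigma,\sigma'\in\Sigma^N$.
\begin{enumerate}
\item $|U_N(\sigma)|\le C_0$.
\item $|U_N(\sigma)-U_N(\sigma')|\le C_0\sqrt\eps$ if $\sigma$ and $\sigma'$ differ on at most $\eps N$ sites.
\item $|\int U_N\,\d\nu_\sigma^\eps-U_N(\sigma)|\le C_0\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
The deterministic part of $U_N$ is bounded, and it changes by at most $C/N$ when one spin changes. It remains to treat $H_N$. By a union bound and the Borel--Cantelli lemma, a family of at most $k^{2N}$ centered Gaussian variables with variances at most $vN$ is eventually bounded by $C\sqrt v\,N$. We can take $v=C$ for (1) and $v=C\eps$ for (2).

For (3), let $\sigma^1,\sigma^2$ be independent with law $\nu^\eps_\sigma$. The variance of $\int H_N\,\d\nu^\eps_\sigma-H_N(\sigma)$ is
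\[
N\,\E\Big[\xi\big(\tfrac{\sigma^1(\sigma^2)^\intercal}N\big)-\xi\big(\tfrac{\sigma^1\sigma^\intercal}N\big)-\xi\big(\tfrac{\sigma(\sigma^2)^\intercal}N\big)+\xi\big(\tfrac{\sigma\sigma^\intercal}N\big)\Big].
\]
Replacing $\sigma^1$ and $\sigma^2$ by their mean $\sigma+\eps(\pi\sigma-\sigma)$ changes the expectation by $O(N^{-1/2})$. The bracket then becomes a mixed second difference with step $\eps$ of a function with bounded second derivatives. So we can take $v=C\eps^2$ for large $N$.
\end{proof}

We now state the input from \cite{CI}. Let $\theta(a)=a\cdot\nabla\xi(a)-\xi(a)$, and let $\mathcal Q_\infty$ be the set of bounded increasing c\`adl\`ag paths from $[0,1)$ to $\mathrm S^D_+$. If $p\in\mathcal Q_\infty$, then $\nabla\xi(p)\in\mathcal Q_\infty$; see \cite[Lemma~2.1]{BCHIM}. Let $\mathfrak R$ be the Ruelle probability cascade whose overlap $\alpha\wedge\alpha'$ is uniform on $[0,1]$. For $q\in\mathcal Q_\infty$, let $w^q$ be the centered $\R^D$-valued Gaussian process with covariance $q(\alpha\wedge\alpha')$, and let $q(1)=q(1-)$. For $y\in\mathrm S^D$, set
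\[
\psi_\zeta(q;x,y)=-\E\log\int\sum_{\tau\in\Sigma}P_1(\tau)^\zeta\,e^{\sqrt2w^q(\alpha)\cdot\tau+(y-q(1))\cdot\tau\tau^\intercal+x\cdot h(\tau,\chi_1)}\,\d\mathfrak R(\alpha).
\]
The standard Lipschitz estimate for this functional (see \cite{CM}), applied conditionally on $\chi_1$, is
\begin{equation}\label{e.lip}
|\psi_\zeta(q;x,y)-\psi_\zeta(q';x,y)|\le\int_0^1|q-q'|.
\end{equation}
Let $\lambda_\zeta=\zeta(1-\zeta)t$. The weight $e^{N(\lambda_\zeta\xi(R_N)-\zeta U_N)}$ is the Gibbs weight of \cite{CI} for the parameter $\zeta^2t$ and the spin measure $P_1(\cdot)^\zeta$. We apply their results to this model, with the observable $(h(\tau,\chi),\tau\tau^\intercal)$.

\begin{theorem}[{\cite[Theorems 1.2 and 1.4, Proposition 2.1, Lemma 2.2]{CI}}]\label{t.CI}
Let $\zeta>0$. The function
\[
\widetilde\varphi_\zeta(x,y)=\sup_{p\in\mathcal Q_\infty}\Big\{\psi_\zeta(\zeta^2t\nabla\xi(p);x,y)-\zeta^2t\int_0^1\theta(p)\Big\}
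\]
is concave and continuously differentiable. Almost surely, for every continuous $\Gamma:\R^d\times\mathrm S^D\to\R$, the quantity
\[
-\frac1N\log\sum_\sigma e^{N(\Gamma(m_N,R_N)+\lambda_\zeta\xi(R_N)-\zeta U_N)}
\]
converges to $\inf(\widetilde\varphi^*_\zeta-\Gamma)$, where the dual is defined as in \eqref{e.phi}. The limit is $\widetilde\varphi_\zeta(x,y)$ when $\Gamma(m,r)=x\cdot m+y\cdot r$. Under the associated Gibbs measure, $(m_N,R_N)$ satisfies an LDP with rate function $\widetilde\varphi^*_\zeta-\Gamma-\inf(\widetilde\varphi^*_\zeta-\Gamma)$.
\end{theorem}

The choice $\Gamma(m,r)=x\cdot m-\lambda_\zeta\xi(r)$ gives the limit in \eqref{e.phi} for rational $\zeta>0$. By Lemma~\ref{l.energy}(1), almost surely the limit exists for all $(\zeta,x)$, and $|\varphi_\zeta-\varphi_{\zeta'}|\le C_0|\zeta-\zeta'|$. It is jointly concave in $(\zeta,x)$. Since $\varphi_0(x)=-\E\log\sum_\tau e^{x\cdot h(\tau,\chi_1)}$, the function $\varphi_\zeta(x)+\E\max_\tau x\cdot h(\tau,\chi_1)$ is bounded. Hence $\varphi_\zeta^*$ is finite exactly on $\M$, and for $m\in\M^\circ$ the supremum in \eqref{e.phi} is attained.

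Next take $\Gamma=-\lambda_\zeta\xi(r)$ and use the contraction principle. Almost surely, for every integer $\zeta\ge1$ and every $m$, the limit
\[
\lim_{\delta\downarrow0}\lim_{N\to\infty}-\frac1N\log\sum_{\sigma:\,|m_N-m|<\delta}e^{-N\zeta U_N}
\]
exists and is deterministic. Here and in the next display, the inner limit may be read as either $\liminf$ or $\limsup$, with the same result. After division by $\zeta$, the expression under the limits is within $\zeta^{-1}\log k$ of the minimum of $U_N$ on the same set. Taking $\zeta=1$ and letting $\zeta\to\infty$, we get that almost surely, for all $m\in\M$,
\begin{equation}\label{e.u}
\lim_{\delta\downarrow0}\lim_{N\to\infty}F_N(B(m,\delta))=\varphi^*(m),\qquad\lim_{\delta\downarrow0}\lim_{N\to\infty}\min_{|m_N-m|<\delta}U_N=:u(m),
\end{equation}
where $u(m)$ is deterministic and finite.

Let $\mathcal R$ be the convex hull of $\{\tau\tau^\intercal:\tau\in\Sigma\}$.

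\begin{proposition}\label{p.parisi}
For $\zeta\in(0,1]$ and $x\in\R^d$,
\begin{equation}\label{e.parisi}
\varphi_\zeta(x)=\sup_{\substack{p\in\mathcal Q_\infty\\ r\in\mathcal R}}\Big\{\psi_\zeta\big(\zeta^2t\nabla\xi(p);x,-\lambda_\zeta\nabla\xi(r)\big)-\zeta^2t\int_0^1\theta(p)-\lambda_\zeta\theta(r)\Big\}.
\end{equation}
The map $(\zeta,x)\mapsto\varphi_\zeta(x)$ is differentiable on $(0,1)\times\R^d$.
\end{proposition}

\begin{proof}
\emph{The formula.} By \eqref{e.convex}, $\xi(R_N)\ge\nabla\xi(r)\cdot R_N-\theta(r)$ for $r\in\mathcal R$. Since $\lambda_\zeta\ge0$, it follows that
\begin{equation}\label{e.tangent}
\varphi_\zeta(x)\ge\widetilde\varphi_\zeta(x,-\lambda_\zeta\nabla\xi(r))-\lambda_\zeta\theta(r).
\end{equation}
The matrix $-\nabla_y\widetilde\varphi_\zeta$ is a limit of Gibbs averages of $R_N$, so it lies in $\mathcal R$. Brouwer's theorem gives $r\in\mathcal R$ with $r=-\nabla_y\widetilde\varphi_\zeta(x,-\lambda_\zeta\nabla\xi(r))$. By differentiability and Chernoff's bound, $R_N$ concentrates at $r$ under the Gibbs measure with this linear tilt. The convexity inequality is an equality at $R_N=r$, so \eqref{e.tangent} is an equality for this $r$. This proves \eqref{e.parisi}.

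\emph{Differentiability.} We adapt the argument of \cite[Lemma~2.2]{CI}. A truncation is needed because the path now depends on the variable. Fix $z=(\zeta,x)$ with $\zeta\in(0,1)$, and let $\mathcal P(z;p,r)$ be the expression in braces in \eqref{e.parisi}. We consider only pairs with $\mathcal P(z;p,r)\ge\varphi_\zeta(x)-1$, and all constants below are uniform over such pairs.

Let $Q=t\nabla\xi(p)$. By \eqref{e.lip}, $t\int\theta(p)\le C+\int\tr Q$. By \eqref{e.convex}, for every $a\ge0$,
\[
t\theta(p)\ge a\tr Q-t\xi(a\,\mathrm{Id}).
\]
The cases $a=0$ and $a=2$ show that $\theta(p)$ is bounded below, and that $\int\tr Q$ and $t\int\theta(p)$ are bounded. Integrating over $\{\tr Q>K\}$, a set of measure at most $C/K$, gives
\[
a\int_{\{\tr Q>K\}}\tr Q\le C+C|\xi(a\,\mathrm{Id})|/K .
\]
Given $\eps>0$, we can thus choose $a$ and then $K$ so that this integral is at most $\eps$. Let $Q'$ be the path $Q$ stopped just before its trace exceeds $K$, with the convention $Q(0-)=0$, and let $Q''=Q-Q'$. Both paths are in $\mathcal Q_\infty$, with $|Q'|\le K$ and $\int|Q''|\le\eps$.

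For $z'=(\zeta',x')$ near $z$, replace the path $\zeta'^2Q$ in $\mathcal P(z';p,r)$ by $\zeta'^2Q'+\zeta^2Q''$. By \eqref{e.lip}, the error is at most $2\eps|\zeta'-\zeta|$. The Gaussian field of the new path can be written as $\zeta'w^{Q'}+\zeta w^{Q''}$ with independent terms. The second derivatives in $z'$ of the new expression are therefore bounded by $C_K(1+\E\langle|w^{Q'}(\alpha)|^2\rangle)$, where $\langle\cdot\rangle$ is the Gibbs average over $(\tau,\alpha)$. Since $w^{Q'}$ has covariance bounded by $K$, Gaussian integration by parts in $w^{Q'}$ bounds this by another constant $C_K$. For small $v$, we obtain
\[
\mathcal P(z+v;p,r)+\mathcal P(z-v;p,r)-2\mathcal P(z;p,r)\ge-C_K|v|^2-4\eps|v|.
\]
Taking a maximizing sequence at $z$ gives the same inequality for $(\zeta,x)\mapsto\varphi_\zeta(x)$. As $\eps$ is arbitrary, this concave function has only one supergradient at $z$, and so it is differentiable there.
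\end{proof}

Fix $m\in\M^\circ$. The function $\zeta\mapsto\varphi^*_\zeta(m)$ is concave and Lipschitz. Suppose that $x$ attains $\varphi_\zeta^*(m)$, with $\zeta\in(0,1)$. Then the differentiable function $\zeta'\mapsto x\cdot m+\varphi_{\zeta'}(x)$ touches $\zeta'\mapsto\varphi^*_{\zeta'}(m)$ from below at $\zeta$. Hence the latter is continuously differentiable on $(0,1)$, and we can set
\begin{equation}\label{e.us}
\mathsf u(\zeta)=\partial_\zeta\varphi^*_\zeta(m)=\partial_\zeta\varphi_\zeta(x),\qquad\mathsf s(\zeta)=\zeta\mathsf u(\zeta)-\varphi_\zeta^*(m).
\end{equation}
The function $\mathsf s$ is continuous, and it is nonincreasing by concavity. Its limits are $\mathsf s(0+)=s_0(m)$ and $\mathsf s(1-)=s_1(m)$.

The next lemma provides many configurations with a given energy and a given partial sum.

\begin{lemma}\label{l.count}
Let $m\in\M^\circ$, let $\zeta,\eps,\eta\in(0,1)$, and set $n=\lfloor\eps N\rfloor$. Eventually, at least $e^{N(\mathsf s(\zeta)-\eta)}$ configurations satisfy
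\[
U_N(\sigma)\le\mathsf u(\zeta)+\eta,\qquad|m_N-m|<\eta,\qquad\Big|\sum_{i\le N-n}\big(h(\sigma_i,\chi_i)-m\big)\Big|\le\eta N.
\]
\end{lemma}

\begin{proof}
Let $x$ attain $\varphi^*_\zeta(m)$, so that $\nabla_x\varphi_\zeta(x)=-m$. Let $\mu_N$ be the probability measure proportional to $e^{N(x\cdot m_N-\zeta U_N)}$. By Proposition~\ref{p.parisi} and Chernoff's bound, almost surely $(m_N,U_N)\to(m,\mathsf u(\zeta))$ in $\mu_N$-probability.

Under $\E\mu_N$, the bounded vectors $(h(\sigma_i,\chi_i))_{i\le N}$ are exchangeable. Hoeffding's inequality for sampling without replacement \cite{Hoeffding} gives
\[
\E\mu_N\Big(\Big|\sum_{i\le N-n}\big(h(\sigma_i,\chi_i)-m_N\big)\Big|>\eta N/2\Big)\le Ce^{-\gamma N}.
\]
So the $\mu_N$-probability of this event tends to $0$ almost surely.

Let $\eta'\in(0,\eta/2)$. Eventually, with $\mu_N$-probability at least $1/2$, the three inequalities hold and $(m_N,U_N)$ is within $\eta'$ of $(m,\mathsf u(\zeta))$. By \eqref{e.us}, each such configuration has mass at most $\exp(-N(\mathsf s(\zeta)-(1+|x|)\eta'-o(1)))$. The claim follows by taking $\eta'$ small.
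\end{proof}

\begin{lemma}\label{l.J}
Let $m\in\M^\circ$.
\begin{enumerate}
\item We have $0<s_\infty(m)\le s_1(m)\le s_0(m)$.
\item We have $J(m,c)=\varphi^*(m)+c$ for $c\le s_1(m)$, and $J(m,c)>\varphi^*(m)+c$ for $s_1(m)<c<\infty$. Also $J(m,c)=\infty$ for $c>s_0(m)$.
\item If $c<s_0(m)$, then $\inf\{\mathsf u(\zeta)-\mathsf s(\zeta)+c:\ \zeta\in(0,1),\ \mathsf s(\zeta)>c\}\le J(m,c)$.
\end{enumerate}
Moreover, $J$ is finite and continuous on the open set $\{(m,c):m\in\M^\circ,\ c<s_0(m)\}$.
\end{lemma}

\begin{proof}
(1) Since $\mathsf s$ is nonincreasing, $s_1\le s_0$. Lemma~\ref{l.count} gives $u(m)\le\mathsf u(\zeta)$, and letting $\zeta\uparrow1$ gives $s_\infty\le s_1$.

For positivity, let $x$ attain $\varphi^*(m)$. The measure $\nu^\eps_\sigma$ has entropy at least $N\eps\log(1/\eps)$. By the Gibbs variational principle and Lemma~\ref{l.energy}(3), eventually, for every $\sigma$,
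\[
\frac1N\log\sum_{\sigma'}e^{N(x\cdot m_N-U_N)(\sigma')}\ge(x\cdot m_N-U_N)(\sigma)+\eps\log(1/\eps)-(C_0+2b|x|)\eps.
\]
For small $\eps$, the last two terms add up to some $\gamma>0$. Maximizing over $\sigma$ with $m_N$ near $m$ and using \eqref{e.u}, we get $-\varphi(x)\ge x\cdot m-u(m)+\gamma$. That is, $s_\infty(m)\ge\gamma$.

(2) The derivative of $\zeta\mapsto(\varphi^*_\zeta(m)+c)/\zeta$ is $(\mathsf s(\zeta)-c)/\zeta^2$. It is nonnegative on $(0,1)$ if $c\le s_1(m)$, and negative near $1$ otherwise. The numerator $\varphi^*_\zeta(m)+c$ tends to $c-s_0(m)$ as $\zeta\downarrow0$, which gives the last claim.

(3) By \eqref{e.us},
\[
\mathsf u(\zeta)-\mathsf s(\zeta)+c=\frac{\varphi^*_\zeta(m)+c}\zeta+\Big(\frac1\zeta-1\Big)(\mathsf s(\zeta)-c).
\]
Let $\zeta$ increase to $\zeta_*=\sup\{\zeta\in(0,1):\mathsf s(\zeta)>c\}>0$. The last term tends to $0$, because either $\zeta_*=1$ or $\mathsf s(\zeta_*)=c$.

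Finally, $s_0$ is concave, so the stated set is open and convex. On it, $J$ is convex and at most $C_0$, since $\varphi^*_\zeta\le\varphi_0^*+C_0\zeta$. Hence $J$ is continuous there.
\end{proof}

\section{Estimates on exponentially small sets}\label{s.fine}

\subsection{Revealing the patterns approximately}

Fix $\eta\in(0,1)$. Each of the finitely many variables in \eqref{e.ac} has the form $Y(\chi_1)$ and has a density $f_Y$. Let $\mathcal C_0$ be the set of $\chi$ such that $f_Y(Y(\chi))>K_0$ for some $Y$. We choose $K_0$ so that $\P(\chi_1\in\mathcal C_0)\le\eta/2$. Partition the complement of $\mathcal C_0$ into finitely many cells on which each $h(\tau,\cdot)$ varies by at most $\eta$, and add the cells of probability zero to $\mathcal C_0$. For a remaining cell $\mathcal C$ and a Borel set $A$,
\[
\P(Y(\chi_1)\in A,\ \chi_1\in\mathcal C)\le\int_{A\cap\{f_Y\le K_0\}}f_Y\le K_0|A|.
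\]
So there is $K=K(\eta)$ such that, given that $\chi_1$ lies in any one of these cells, the variables in \eqref{e.ac} have densities bounded by $K$.

Call a site $i$ \emph{bad} if $\chi_i\in\mathcal C_0$, and \emph{good} otherwise. Eventually, at most $\eta N$ of the first $N$ sites are bad. Let $\F$ be the $\sigma$-field generated by $(H_N)_{N\ge1}$, the cell of each $\chi_i$, and the values of $\chi_i$ at the bad sites. Given $\F$, the patterns at the good sites are independent. The vector $\overline m_N(\sigma)=\E[m_N(\sigma)\mid\F]$ satisfies $|m_N-\overline m_N|\le\eta$. By Markov's inequality and the Borel--Cantelli lemma, any nonnegative random variables $X_N$ satisfy
\begin{equation}\label{e.markov}
X_N\le N^2\,\E[X_N\mid\F]\quad\text{eventually}.
\end{equation}

\subsection{Upper bounds on the weight}

\begin{proposition}\label{p.first}
Let $m,x\in\R^d$, $c\in\R$, $\delta>0$ and $\zeta\in(0,1]$. Let $A_N\subset B(m,\delta)$ be deterministic Borel sets with $|A_N|\le e^{-cN}$ for large $N$. Almost surely,
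\[
\liminf_{N\to\infty}F_N(A_N)\ge\frac{c+x\cdot m+\varphi_\zeta(x)-\delta|x|}\zeta .
\]
\end{proposition}

\begin{proof}
Since $\zeta\le1$, we have $e^{-N\zeta F_N(A_N)}\le X_N:=\sum_{m_N\in A_N}e^{-N\zeta U_N}$. As soon as there is a good site, $m_N(\sigma)$ has conditional density at most $KN^d$ given $\F$. Also, $m_N\in A_N$ implies $|\overline m_N-m|\le\delta+\eta$. Hence, eventually,
\begin{align*}
\E[X_N\mid\F]&\le KN^de^{-cN}\sum_{|\overline m_N-m|\le\delta+\eta}e^{-N\zeta U_N}\\
&\le KN^de^{-N(c+x\cdot m-(\delta+2\eta)|x|)}\sum_\sigma e^{N(x\cdot m_N-\zeta U_N)}.
\end{align*}
We conclude by using \eqref{e.markov} and \eqref{e.phi}, and letting $\eta\to0$ along a sequence.
\end{proof}

To control all balls at once we use higher moments.

\begin{proposition}\label{p.load}
Let $m\in\R^d$ and $\delta,c,\eps>0$. Eventually, every ball $A\subset B(m,\delta)$ with $|A|\le e^{-cN}$ satisfies
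\[
F_N(A)\ge\min\Big\{F_N(B(m,2\delta))+c,\ \min_{|m_N-m|<2\delta}U_N\Big\}-\eps .
\]
\end{proposition}

\begin{proof}
Choose $\eta<\min\{1,\delta/2\}$ with $\eta\log k<\eps$, and an integer $r\ge1$ with $c/(r+1)<\eps$. The set $\mathcal S=\{\sigma:|\overline m_N-m|<\delta+\eta\}$ is $\F$-measurable. It contains $\{m_N\in B(m,\delta)\}$ and is contained in $\{m_N\in B(m,2\delta)\}$. Write $w=e^{-NU_N}$, and let $Z$ and $w_*$ be the sum and the maximum of $w$ over $\mathcal S$.

Call $(\sigma^0,\dots,\sigma^r)$ \emph{peelable} if, for each $j\ge1$, there is a good site $i_j$ at which $\sigma^0,\dots,\sigma^{j-1}$ agree and $\sigma^j$ differs from them. We need two facts.

First, any $k^r$ configurations with distinct restrictions to the good sites include a peelable $(r+1)$-tuple. Indeed, pick a good site where they do not all agree. The most frequent value at that site is shared by at least $k^{r-1}$ of them. Take $\sigma^r$ outside this group, and apply induction on $r$ inside it.

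Second, for a peelable tuple, the vector $(m_N(\sigma^j)-m_N(\sigma^0))_{1\le j\le r}$ has conditional density at most $(KN^d)^r$ given $\F$. Indeed, the sites $i_j$ are distinct, and the $j$-th difference does not depend on $\chi_{i_l}$ for $l>j$. Given $\F$ and all patterns except $\chi_{i_j}$, it has density at most $KN^d$. The bound follows by integrating over $\chi_{i_r},\dots,\chi_{i_1}$ in this order.

Let $\varrho_N$ be the radius of a ball of volume $e^{-cN}$. Let $X_N$ be the sum of $\prod_{j=0}^rw(\sigma^j)$ over the peelable tuples in $\mathcal S$ such that $|m_N(\sigma^j)-m_N(\sigma^0)|\le2\varrho_N$ for all $j$. By the second fact and \eqref{e.markov}, eventually
\begin{equation}\label{e.tuples}
X_N\le N^2Z^{r+1}\big(K(2N)^de^{-cN}\big)^r.
\end{equation}

Now fix the disorder and a ball $A$ as in the statement. We may assume that $Z_A:=e^{-NF_N(A)}>0$. Draw $M=k^r$ independent configurations from $\{m_N\in A\}$ with probabilities $w/Z_A$. Two given draws agree on all good sites with probability at most $k^{\eta N}w_*/Z_A$. So either $Z_A\le M^2k^{\eta N}w_*$, or with probability at least $1/2$ the draws have distinct restrictions to the good sites. In the second case, the first fact and a union bound over tuples of distinct indices give $\frac12\le M^{r+1}X_N/Z_A^{r+1}$. Together with \eqref{e.tuples}, this shows that
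\[
Z_A\le\max\big\{M^2k^{\eta N}w_*,\ N^CZe^{-cNr/(r+1)}\big\}
\]
for all such $A$ at once. The choice of $\eta$ and $r$ gives the result.
\end{proof}

\subsection{A covering lemma}

For a finite set $I$ of sites, let
\[
\T_I=\Big\{\sum_{i\in I}h(\sigma_i,\chi_i):\ \sigma\in\Sigma^I\Big\},\qquad\T_n=\T_{\{1,\dots,n\}}.
\]
If $I$ and $I'$ are disjoint, then $\T_{I\cup I'}=\T_I+\T_{I'}$.

\begin{lemma}\label{l.cover}
Let $m\in\M^\circ$. There is $\kappa>0$ such that the following holds for all large $n$. For every deterministic Borel set $V\subset B(nm,\kappa n)$ with $|V|\ge n^{-4}$, with probability at least $1-n^{-2}$,
\[
0\in\T_n-V\qquad\text{and}\qquad\big|B(0,\kappa n)\setminus(\T_n-V)\big|\le\exp(-n^{5/4}).
\]
\end{lemma}

\begin{proof}
Choose $\kappa$ with $B(m,5\kappa)\subset\M$. Set $W=-V$, $\ell=\lfloor n^{2/3}\rfloor$ and $R=2db+1$. We split the sites into five blocks $I_1,\dots,I_5$. All blocks except $I_4$ have $O(\ell)$ sites, and $I_5$ has exactly $\ell$. In this proof, \emph{likely} means outside an event of probability at most $e^{-\gamma\ell}$. No constant depends on $V$.

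\emph{Step 1: uniform increments.} Fix distinct $\tau,\tau'\in\Sigma$, and let $Y_i=h(\tau',\chi_i)-h(\tau,\chi_i)$, with density $f$. On a group of $2j$ sites, the two configurations that alternate between $\tau$ and $\tau'$ give sums that differ by a copy of
\[
\Delta=(Y_1-Y_2)+\dots+(Y_{2j-1}-Y_{2j}).
\]
The density of $Y_1-Y_2$ is at least the autocorrelation of $\min\{f,1\}$, which is continuous and positive at $0$. So for any radius $\varrho$ we can choose $j$ such that the law of $\Delta$ dominates a positive multiple of the uniform law on $B(0,\varrho)$. After enlarging the probability space, we can then mark groups independently with a fixed positive probability, in such a way that the increment of a marked group is uniform on $B(0,\varrho)$.

A block $I$ of $C_\varrho\ell$ sites likely contains $\ell$ marked groups. Thus $\T_I$ likely contains a translate, by a vector of length $O(\ell)$, of the set
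\[
\mathcal D=\Big\{\sum_{j\in E}\Delta_j:\ E\subset\{1,\dots,\ell\}\Big\},
\]
where the $\Delta_j$ are i.i.d.\ and uniform on $B(0,\varrho)$. (If there are too few marked groups, we complete the sequence with independent variables.) We apply this to $I_1,I_2,I_3$ with the radii $1$, $2R+1$ and $R$. This gives independent sets $\mathcal D_1,\mathcal D_2,\mathcal D_3$.

\emph{Step 2: positive density in one ball.} With the increments of $\mathcal D_1$, set $W_0=W$ and $W_j=W_{j-1}\cup(W_{j-1}+\Delta_j)$, so that $W_\ell=W+\mathcal D_1$. Call a set \emph{thin} if it fills at most a quarter of every unit ball. If $W_{j-1}$ is thin, then by Fubini's theorem
\[
\E\big[\,|W_{j-1}\cap(W_{j-1}+\Delta_j)|\ \big|\ \Delta_1,\dots,\Delta_{j-1}\big]\le\tfrac14|W_{j-1}|.
\]
In that case $|W_j|\ge\frac32|W_{j-1}|$ with conditional probability at least $1/2$. Since $|W_0|\ge n^{-4}$ and $|W_\ell|\le Cn^d$, this growth can occur at most $C\log n$ times. If $W_\ell$ is thin, then so is every $W_j$. The probability that $W_\ell$ is thin is therefore at most $\P(\mathrm{Bin}(\ell,\frac12)\le C\log n)$. So, likely, $W_\ell$ fills more than a quarter of some ball $B(z,1)$. We can take $z$ rational, and $|z+nm|\le\kappa n+\ell+1$.

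\emph{Step 3: filling a ball.} Condition on $\mathcal D_1$. For $y\in B(z,2R)$ we have $B(z,1)\subset B(y,2R+1)$. So each increment $\Delta_j$ of $\mathcal D_2$ satisfies $y-\Delta_j\in W_\ell$ with probability at least $\frac14(2R+1)^{-d}$. Hence $y\notin W':=W_\ell+\mathcal D_2$ with probability at most $e^{-\gamma\ell}$. By Fubini's theorem and Markov's inequality, likely
\[
|B(z,2R)\setminus W'|\le e^{-\gamma\ell}|B(0,R)|.
\]
Condition on $\mathcal D_2$ as well. For $y\in B(z,R)$, each increment of $\mathcal D_3$ satisfies $y-\Delta_j\notin W'$ with probability at most $e^{-\gamma\ell}$. Hence $y\notin W'+\mathcal D_3$ with probability at most $e^{-\gamma\ell^2}$. We apply Markov's inequality again and add the translations from Step 1. Likely, there is $z'$ with $|z'+nm|\le\kappa n+O(\ell)$ such that
\begin{equation}\label{e.oneball}
\big|B(z',R)\setminus(W+\T_{I_1\cup I_2\cup I_3})\big|\le e^{-\gamma\ell^2}.
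\end{equation}

\emph{Step 4: moving the ball.} The convex hull of $\T_{I_4}$ has support function $\sum_{i\in I_4}\max_\tau x\cdot h(\tau,\chi_i)$. For a unit vector $x$, each term has mean at least $x\cdot m+5\kappa$. By Hoeffding's inequality on a finite net of the unit sphere, this convex hull likely contains $B(nm,4\kappa n)$.

The Shapley--Folkman lemma \cite{Starr} states that a point in the convex hull of a sum of subsets of $\R^d$ is a sum of points of their convex hulls, all but at most $d$ of which lie in the sets themselves. So every point of $B(nm,4\kappa n)$ is within $2db=R-1$ of $\T_{I_4}$. For $y\in B(0,2\kappa n)$ we have $y-z'\in B(nm,4\kappa n)$. Using a $\frac12$-net, we can therefore cover $B(0,2\kappa n)$ by $O(n^d)$ balls $B(z'+v,R)$ with $v\in\T_{I_4}$. By \eqref{e.oneball}, the set
\[
\mathcal O=B(0,2\kappa n)\setminus(W+\T_{I_1\cup\dots\cup I_4})
\]
likely has measure at most $e^{-\gamma\ell^2}$.

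\emph{Step 5: reaching the origin.} Let $X=\sum_{i\in I_5}h(\tau,\chi_i)$, which is independent of $\mathcal O$. Since $|X|\le b\ell<\kappa n$, we have $B(0,\kappa n)\setminus(W+\T_n)\subset\mathcal O+X$. This gives the second claim. The law of $h(\tau,\chi_1)$ is the sum of a measure with bounded density and a measure of mass at most $1/2$. So the law of $X$ is the sum of a measure with density at most $C$ and a measure of mass at most $2^{-\ell}$. Given $\mathcal O$, the probability that $0\in\mathcal O+X$ is at most $C|\mathcal O|+2^{-\ell}$. This gives the first claim.
\end{proof}

\subsection{Lower bounds on the weight}

\begin{proposition}\label{p.lower}
Let $m\in\M^\circ$, $0<c<s_0(m)$ and $\eps_0>0$. There is $\delta>0$ with the following properties.
\begin{enumerate}
\item If $A_N\subset B(m,\delta)$ are deterministic Borel sets with $|A_N|\ge e^{-cN}$ for large $N$, then eventually $F_N(A_N)\le J(m,c)+\eps_0$.
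\item Eventually, every ball $A\subset B(m,\delta)$ with $|A|\ge e^{-cN}$ satisfies $F_N(A)\le J(m,c)+\eps_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma~\ref{l.J}(3), there is $\zeta\in(0,1)$ such that $\mathsf s=\mathsf s(\zeta)$ and $\mathsf u=\mathsf u(\zeta)$ satisfy $\mathsf s>c$ and $\mathsf u-\mathsf s+c\le J(m,c)+\eps_0/2$. Let $\kappa$ be given by Lemma~\ref{l.cover}. Choose $\eps\in(0,1)$, and then $\eta\in(0,1)$ with $\eta\le\kappa\eps/5$, so small that $\eps_1:=\eta+(\eps+\eta)\log k$ satisfies
\[
\eps_1<\mathsf s-c,\qquad\eps_1+\eta+C_0\sqrt\eps<\eps_0/2 .
\]
Set $\delta=\eta$ and $n=\lfloor\eps N\rfloor$. We work with deterministic sets $A_N'\subset B(m,\eta)$ of measure $2^{-d}e^{-cN}$. For (1) we take a subset of $A_N$, and for (2) we take the ball centered at $m$.

\emph{Step 1: configurations on the first $N-n$ sites.} For $\rho\in\Sigma^{N-n}$, let $T(\rho)=\sum_{i\le N-n}h(\rho_i,\chi_i)$. Consider the $\rho$ such that
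\[
\big|\E[T(\rho)\mid\F]-(N-n)m\big|\le2\eta N\qquad\text{and}\qquad\min_{\bar\rho\in\Sigma^n}U_N(\rho,\bar\rho)\le\mathsf u+\eta .
\]
Among those that have the same restriction to the good sites, keep only the first in lexicographic order. The resulting set $\mathcal S$ is $\F$-measurable and does not depend on the last $n$ patterns. By Lemma~\ref{l.count}, eventually
\[
\#\mathcal S\ge e^{N(\mathsf s-\eta)}k^{-n-\eta N}\ge e^{N(\mathsf s-\eps_1)}.
\]
By Lemma~\ref{l.energy}(2), eventually every extension $\sigma\in\Sigma^N$ of an element of $\mathcal S$ satisfies
\begin{equation}\label{e.ext}
U_N(\sigma)\le\mathsf u+\eta+C_0\sqrt\eps .
\end{equation}

\emph{Step 2: many translates are well filled.} Let $\widehat A=NA_N'$, and define
\[
f(v)=\#\{\rho\in\mathcal S:\ T(\rho)+v\in\widehat A\},\qquad a_N=\int f=\#\mathcal S\cdot|\widehat A|.
\]
The function $f$ vanishes outside $B(nm,4\eta N)$, and this ball is contained in $B(nm,\kappa n)$ for large $N$. Eventually $a_N\ge e^{N(\mathsf s-c-\eps_1)}\ge1$. We have
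\[
\int f^2=a_N+\sum_{\rho\ne\rho'\in\mathcal S}\big|\widehat A\cap(\widehat A+T(\rho)-T(\rho'))\big|.
\]
Distinct elements of $\mathcal S$ differ at a good site, so $T(\rho)-T(\rho')$ has conditional density at most $K$. Each term of the sum therefore has conditional mean at most $K|\widehat A|^2$. By \eqref{e.markov}, eventually $\int f^2\le N^2(a_N+Ka_N^2)\le N^3a_N^2$. Let
\[
V=\Big\{v:\ f(v)\ge\frac{a_N}{2|B(0,4\eta N)|}\Big\}.
\]
Then $\int_Vf\ge a_N/2$, and the Cauchy--Schwarz inequality gives, eventually, $|V|\ge1/(4N^3)\ge n^{-4}$.

\emph{Step 3: choosing the last $n$ spins.} The set $V$ depends only on $H_N$ and the first $N-n$ patterns. We condition on these and apply Lemma~\ref{l.cover} to $\T=\T_{\{N-n+1,\dots,N\}}$. By the Borel--Cantelli lemma, both of its conclusions hold eventually.

Let $y\in\T-V$. There is a choice of the last $n$ spins whose sum $v$ satisfies $v-y\in V$. For this choice, $f(v-y)\ge\gamma N^{-d}a_N$ elements of $\mathcal S$ extend to configurations with $m_N\in A_N'+y/N$. Using \eqref{e.ext}, we obtain that eventually, for all $y\in\T-V$,
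\begin{equation}\label{e.translate}
F_N(A'_N+y/N)\le\mathsf u-\mathsf s+c+\eps_1+\eta+C_0\sqrt\eps+o(1)\le J(m,c)+\eps_0 .
\end{equation}
The choice $y=0$ proves (1).

For (2), let $\varrho_N$ be the radius of $A_N'$. A ball $A$ as in the statement has some center $m'$ and radius at least $2\varrho_N$. The ball $B(N(m'-m),N\varrho_N)$ lies in $B(0,\kappa n)$, and its measure exceeds $\exp(-n^{5/4})$ for large $N$. So it contains some $y\in\T-V$. Then $A_N'+y/N\subset A$, and \eqref{e.translate} applies.
\end{proof}

\section{Proofs of the main results}\label{s.proofs}

\begin{proof}[Proof of Theorem~\ref{t.general}]
Write $A_N(m,g,\delta)=\{m'\in B(m,\delta):G_N(m')>g-\delta\}$.

We first prove \eqref{e.gen.low}. Let $a$ be a real number smaller than its right side, and let $\eps>0$. Since $J=\infty$ outside $\M$, we have $J(m,c^-(m,g))>a+g$ for every $(m,g)\in\R^d\times\R$. So there are a real number $c<c^-(m,g)$, $\zeta\in(0,1]$ and $x\in\R^d$ such that
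\[
\zeta^{-1}(c+x\cdot m+\varphi_\zeta(x))>a+g.
\]
For $\delta=\delta(m,g)\le\eps$ small enough, $|A_N(m,g,\delta)|\le e^{-cN}$ for large $N$, and Proposition~\ref{p.first} gives $F_N(A_N(m,g,\delta))\ge a+g$ eventually. The configurations with
\[
(m_N,G_N(m_N))\in B(m,\delta)\times(g-\delta,g+\delta)
\]
then contribute at most $e^{-N(a-\eps)}$ to the partition function.

Take $g_0\ge\sup_N\sup G_N$. Finitely many of these product sets cover $\{|m|\le b\}\times[-g_0,g_0]$. The configurations with $G_N(m_N)<-g_0$ eventually contribute at most $k^Ne^{N(C_0-g_0)}$, which is at most $e^{-Na}$ if $g_0$ is large. Thus $\liminf F_N^{G_N}\ge a-\eps$ almost surely, and \eqref{e.gen.low} follows.

For \eqref{e.gen.up}, let $m\in\M^\circ$, $c^+(m,g)<c<s_0(m)$ and $\eps>0$. For every $\delta>0$ we have $|A_N(m,g,\delta)|\ge e^{-cN}$ for large $N$. For $\delta\le\eps$ small enough, Proposition~\ref{p.lower}(1) gives, eventually,
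\[
F_N^{G_N}\le F_N(A_N(m,g,\delta))-g+\delta\le J(m,c)-g+2\eps .
\]
Let $\eps\downarrow0$ and $c\downarrow c^+(m,g)$ along sequences, using the continuity of $J$. We conclude by taking a minimizing sequence of pairs $(m,g)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c.borel}]
Let $\overline G(m)=\lim_{\delta\downarrow0}\esssup_{B(m,\delta)}G$. Then $c^\pm(m,g)$ equals $0$ if $g\le\overline G(m)$, and $\infty$ otherwise. We have $J(m,0)\ge\varphi^*(m)$ for all $m$. By Lemma~\ref{l.J}, equality holds on $\M^\circ$, where $s_0>0$. So Theorem~\ref{t.general} places all limit points of $F_N^G$ between $\inf_\M(\varphi^*-\overline G)$ and $\inf_{\M^\circ}(\varphi^*-\overline G)$.

Let $m'\in\M^\circ$ tend to $m\in\partial\M$ along a segment. Then $\limsup\varphi^*(m')\le\varphi^*(m)$ by convexity, and $\overline G(m')\to\overline G(m)$ since $G$ is continuous at $m$. Hence the two infima agree. The second one equals the essential infimum in the statement, because $\varphi^*$ is continuous on $\M^\circ$ and $|\partial\M|=0$.
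\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.window}]
Let $G_N$ be $0$ on $A_N$ and $-\infty$ elsewhere. Then $c^\pm(m',g)=c$ if $m'=m$ and $g\le0$, and $c^\pm(m',g)=\infty$ otherwise. Theorem~\ref{t.general} and Lemma~\ref{l.J}(2) give the claims for $c<s_0(m)$. For $c>s_0(m)$ they give $F_N(A_N)\to\infty$. By Lemma~\ref{l.energy}(1), this forces $\{m_N\in A_N\}$ to be empty eventually.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.uniform}]
Work on the event where \eqref{e.u} holds for all $m\in\M$, and the conclusion of Proposition~\ref{p.load} holds for all rational parameters. For $c=0$, \eqref{e.unif.low} follows from \eqref{e.u}. For $c>0$, apply Proposition~\ref{p.load} with a rational $c'\in(0,c)$ and a rational ball $B(m',\delta)$ that contains $m$. This ball contains $A_N$ for large $N$, and $B(m',2\delta)\subset B(m,3\delta)$. Letting $\delta,\eps\downarrow0$ and $c'\uparrow c$, we obtain from \eqref{e.u} that
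\[
\liminf_{N\to\infty}F_N(A_N)\ge\min\{\varphi^*(m)+c,\ u(m)\}.
\]
This is \eqref{e.unif.low}.

Next fix rational $c',\eps>0$. Around each point of the open set $\{m\in\M^\circ:s_0(m)>c'\}$ there is a ball on which Proposition~\ref{p.lower}(2) applies with parameters $(c',\eps)$, and on which $J(\cdot,c')$ varies by at most $\eps$. Countably many of these balls cover the set. Intersect the corresponding events of full measure, over all these balls and all $c',\eps$. On the intersection, every window of balls of type $(m,c)$ satisfies $\limsup F_N(A_N)\le J(m,c')+2\eps$ whenever $c<c'<s_0(m)$. The continuity of $J$ gives \eqref{e.unif.up}.

If $c<s_\infty(m)$, the two bounds coincide by Lemma~\ref{l.J}, so any window of balls attains \eqref{e.unif.low}. Suppose that $c\ge s_\infty(m)$, and recall that $s_\infty(m)>0$. By \eqref{e.u} and a diagonal argument, there are configurations $\sigma^N$ with $m_N(\sigma^N)\to m$ and $\limsup U_N(\sigma^N)\le u(m)$. The balls $A_N$ of volume $e^{-cN}$ centered at $m_N(\sigma^N)$ form a window of type $(m,c)$. They satisfy $F_N(A_N)\le U_N(\sigma^N)$, so they attain \eqref{e.unif.low}. The last assertion of the theorem follows from these facts and Lemma~\ref{l.J}.
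\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.SK}]
Take $\Sigma=\{-1,1\}$, $P_1$ uniform, $\xi(r)=r^2$, $t=\beta^2/2$, and $h(\tau,\chi)=\tau\chi$ for $\chi\in[-1,1]$. Then $U_N=a-\beta H_N/N$ with $a=\beta^2/2+\log2$. By spin-flip symmetry, the concave function $\varphi_\zeta$ is even, so
\[
\varphi_\zeta^*(0)=\varphi_\zeta(0)=\zeta a-\mathsf P(\zeta\beta).
\]
Since $\beta$ is arbitrary, Proposition~\ref{p.parisi} also recovers the known differentiability of $\mathsf P$. A maximizer of $H_N$ is independent of the patterns, so its magnetization tends to $0$ almost surely by Hoeffding's inequality. Thus $u(0)=a-\beta\mathsf e$, and the three entropies at $m=0$ are $s_\infty,s_1,s_0$. Given Theorems~\ref{t.window} and~\ref{t.uniform} and Lemma~\ref{l.J}, it only remains to prove that $s_\infty<s_1<s_0$.

The function $\mathsf P(\beta)-\beta\mathsf P'(\beta)$ is nonincreasing. For $\beta<1/\sqrt2$ we have $\mathsf P(\beta)=\log2+\beta^2/2$ by \cite{ALR}, so this function equals $\log2-\beta^2/2$ there. Hence $s_1<s_0$ for every $\beta>0$.

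Suppose that $s_\infty=s_1$, that is, $\mathsf P'(\beta)=\mathsf e$. Then $H_N/N$ concentrates at $\mathsf e$ under the Gibbs measure, whose atoms are at most $e^{-Ns_\infty+o(N)}$. So for each $\eta>0$, eventually at least $e^{Ns_\infty/2}$ configurations satisfy $H_N\ge N(\mathsf e-\eta)$. By a greedy selection, $e^{Ns_\infty/4}$ of them have pairwise overlaps at most $1-\gamma$ in absolute value, where $\gamma>0$ depends only on $s_\infty$.

Let $H_N'$ be an independent copy of $H_N$. By Sudakov's minoration, its expected maximum over these configurations is at least $\gamma'N$, with $\gamma'>0$ independent of $\eta$. Since $H_N+\eps H_N'$ has the law of $\sqrt{1+\eps^2}\,H_N$, we obtain $\sqrt{1+\eps^2}\,\mathsf e\ge\mathsf e-\eta+\gamma'\eps$. Letting $\eta\to0$ and taking $\eps$ small gives a contradiction.
\end{proof}

\begin{remark}
A single constraint on $m_N$ creates spin-glass order at arbitrarily high temperature. Let $\beta<1/\sqrt2$ and $\log2-\beta^2/2<c<\log2$. By Theorem~\ref{t.SK}, almost surely
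\[
\lim_{N\to\infty}\frac1N\log\sum_{\sigma:\,|m_N|<e^{-cN}}e^{\beta H_N(\sigma)}=\beta\sqrt{2(\log2-c)}.
\]
By Gaussian concentration, the same limit holds after averaging over $(W_{ij})$, for almost every pattern. By convexity, the derivatives in $\beta$ converge too. Gaussian integration by parts then shows that the mean square overlap of two replicas under the constrained measure tends to $1-\beta^{-1}\sqrt{2(\log2-c)}>0$. Without the constraint it tends to $0$.
\end{remark}

\end{document}
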